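\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fb}{\bar{F}}

\begin{document}
\title[Mean excess function on the whole line]{Sharp one-sided bounds for the
empirical mean excess function on the whole line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine by how much the empirical mean excess function $e_n$ of an i.i.d.\
sample can exceed the true one $e$ when only a finite mean is assumed. For
regular monotone sequences with $k_n=O(n^\gamma)$, $\gamma<1$, the supremum of
$e_n/e$ over thresholds with at least $k_n$ exceedances is almost surely
$o(\lambda_n)$ for every such law if and only if
$\sum 1/(n\lambda_n\log(k_n\lambda_n))<\infty$. The counterexamples have smooth
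densities and all exponential moments. For every $n$ and every $\lambda\ge20$,
the probability that $e_n>\lambda e$ somewhere is at most $1/\lambda$, which is
Markov's bound for a single threshold. For $\lambda\ge4000$ its supremum over
all laws is exactly $1-(1-1/(n\lambda))^n$. An example shows that the bound
$1/\lambda$ is false for $\lambda=3$.

\medskip
\noindent{\bf Keywords}: Mean excess function, Distribution-free bands,
Integral test, Linear bounds for empirical distribution functions, Maximal
inequalities.
\end{abstract}
\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent random variables with common distribution
function $F$ and survival function $\Fb=1-F$. Our only standing assumption is
$\EE|X|<\infty$. With $K_n(u)=\sum_{i\le n}\II_{[X_i>u]}$, the mean excess
function and its empirical version are
\[
e(u)=\frac1{\Fb(u)}\int_u^\infty\Fb(v)\,dv,\qquad
e_n(u)=\frac1{K_n(u)}\int_u^\infty K_n(v)\,dv ,
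\]
each being $0$ when its denominator vanishes.

Following Yang \cite{yang}, Lo, Ba, Deme and Seck \cite{lo} study the almost
sure convergence of $e_n$, and bands for $e$, up to a fixed threshold $u_1$
below the endpoint of $F$. Their graphical goodness of fit test, however, reads
the entire plot of $e_n$. We ask what is left of these two kinds of results
when $u_1$ is removed and nothing is assumed about the tail. The natural
scale-free quantity is the ratio $e_n/e$. It has no distribution-free lower
bound, because a sample may miss rare large values. It does have
distribution-free upper bounds, and we find the best ones.

Our first result is an integral test. Put
\[
R_n=\sup\{e_n(u)/e(u):\ K_n(u)\ge k_n\},\qquad \sup\emptyset=0 .
\]
Under the monotonicity and growth conditions \eqref{reg}, we show that
$R_n=o(\lambda_n)$ a.s.\ for every $F$ if and only if
\begin{equation}\label{series}
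\sum_n\frac1{n\lambda_n\log(k_n\lambda_n)}<\infty .
\end{equation}
For the whole plot ($k_n=1$), the order $\log n\,(\log\log n)^\varepsilon$ is
thus valid for every $\varepsilon>0$, and the order $\log n$ is not. If the top
$n^\gamma$ points of the plot are discarded, $0<\gamma<1$, the order
$(\log\log n)^{1+\varepsilon}$ is valid and $\log\log n$ is not. The laws that
show this satisfy all the hypotheses of \cite{lo}.

Our second result is a band. For every $n$, every $F$ and every
$0<\varepsilon\le0.05$,
\begin{equation}\label{band}
\PP\big(e(u)\ge\varepsilon\,e_n(u)\ \text{ for all }u\in\mathbb R\big)
\ge1-\varepsilon .
\end{equation}
At a single threshold this is Markov's inequality, and no factor larger than
$\varepsilon$ works for all $n$ and $F$. So simultaneity costs nothing at these
levels. This depends on the level: \eqref{band} is false for $\varepsilon=1/3$.

The closest earlier results are the following. Hall and Wellner \cite{hw} and
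Cs\"org\H{o} and Zitikis \cite{cz} obtain limit theorems and asymptotic bands
on growing intervals and on the half-line, using weights that damp the tail.
Ryter and D\"umbgen \cite[Proposition 5]{rd} bound $e_n/e$ at the order
statistics when the density is log-concave. For general $F$ one can write
$e_n/e\le\sup(\Fb_n/\Fb)\cdot\sup(\Fb/\Fb_n)$, with $\Fb_n=K_n/n$ and suprema
over $\{K_n>0\}$, and use the linear bounds of Daniels \cite{daniels} and of
Shorack and Wellner \cite{sw}. This gives tightness, but loses the constant in
\eqref{band}. Moreover the first factor obeys the test
$\sum1/(n\lambda_n)<\infty$ of \cite{sw}, so this route misses the logarithm in
\eqref{series} and gains nothing in that factor from a large $k_n$.

For one threshold lying below the support, our band problem is that of
maximizing the tail of a sum of i.i.d.\ nonnegative variables with given mean.
It was posed by Hoeffding and Shrikhande \cite{hs}, solved in a wide range by
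\L uczak, Mieczkowska and \v Sileikis \cite{lms}, and settled by Chi, Sun and
Wang \cite{csw}. At $\lambda\ge2$ times the mean the answer is
$1-(1-1/(n\lambda))^n$. Without using these results, we prove that for
$\lambda\ge4000$ the same value is exact for all thresholds together.

\textsc{Section} \ref{sec2} proves that \eqref{series} is sufficient and
\textsc{Section} \ref{sec3} that it is necessary. The bands are stated in
\textsc{Section} \ref{sec4}. \textsc{Section} \ref{sec5} contains the extremal
examples and an application. The longer proofs are in an appendix, after the
conclusion. Since $e$, $e_n$ and $K_n$ are right continuous, all suprema in $u$
can be taken over the rationals and are measurable. The letter $C$ denotes a
constant that may change from line to line.

\section{Almost sure upper bound}\label{sec2}

We consider real sequences such that, for some $0\le\gamma<1$,
\begin{equation}\label{reg}
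k_n\ge1,\ \lambda_n\ge2\ \text{ are nondecreasing};\qquad
k_n/n^\gamma,\ \lambda_n/n\ \text{ are nonincreasing}.
\end{equation}

\begin{theorem}\label{theo1}
Assume \eqref{reg} and \eqref{series}. Then $R_n/\lambda_n\to0$ a.s.\ for every
$F$ with finite mean.
\end{theorem}

We first pass to the uniform scale. Take i.i.d.\ uniform variables $U_i$ on
$(0,1)$ and put $X_i=\inf\{x:\Fb(x)\le U_i\}$, so that $X_i>v$ if and only if
$U_i<\Fb(v)$. For $0<t\le1$ and Borel sets $B\subset(0,1)$ let
\[
N_n(t)=\sum_{i\le n}\II_{[U_i\le t]},\qquad A_n(t)=\frac{N_n(t)}{nt},\qquad
\nu(B)=\int\Fb(v)\,\II_{[\Fb(v)\in B]}\,dv .
\]
The mass $\nu(0,t)$ of the open interval $(0,t)$ is finite for $t<1$. Call $t$
\emph{admissible} if $0<\nu(0,t)<\infty$, and then put
\begin{gather*}
h_t(x)=\frac1{\nu(0,t)}\int_{(0,t)}\frac{\II_{[x\le s]}}s\,d\nu(s),\\
V_n(t)=\frac1n\sum_{i\le n}h_t(U_i)=\frac1{\nu(0,t)}\int_{(0,t)}A_n\,d\nu .
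\end{gather*}
Thus $h_t$ is a nonincreasing probability density carried by $(0,t)$. For other
$t$ we set $h_t=0$ and $V_n(t)=0$. If $b<t$ and $t$ is admissible, then
\begin{equation}\label{convex}
V_n(t)=\frac{\nu(0,b)}{\nu(0,t)}\,V_n(b)+\frac1{\nu(0,t)}\int_{[b,t)}A_n\,d\nu
\end{equation}
is a weighted average of $V_n(b)$ and of the values of $A_n$ on $[b,t)$. Let
$\mathcal T$ be the countable set of admissible numbers $\Fb(u)$,
$u\in\mathbb Q$.

\begin{lemma}\label{lemrep}
Almost surely, for all $n$ and $\lambda\ge1$, if $e_n(u)>\lambda e(u)$ for some
$u$, then there is $t\in\mathcal T$ with $N_n(t)=K_n(u)$ and
$V_n(t)>\lambda A_n(t)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lemrep}.}
Almost surely $K_n(v)=N_n(\Fb(v))$ for all rational $v$ and for Lebesgue-almost
all $v$. By right continuity we may take $u$ rational without changing
$K_n(u)$. With $t=\Fb(u)$, the inequality $e_n(u)>\lambda e(u)$ reads
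\[
\int_{\{v>u,\ \Fb(v)>0\}}\big[A_n(\Fb(v))-\lambda A_n(t)\big]\Fb(v)\,dv>0 .
\]
The points with $\Fb(v)=t$ give a nonpositive contribution. The others give
$\int_{(0,t)}[A_n(s)-\lambda A_n(t)]\,d\nu(s)$, and
$\nu(0,t)\le\int_u^\infty\Fb<\infty$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo1}.}
The idea is that one density $h_b$ controls a whole window of sample sizes,
made of about $\log(k_n\lambda_n)$ dyadic blocks.

\emph{Tools.} Daniels' theorem \cite{daniels} states that
$\PP(\sup_tA_n(t)>\lambda)=1/\lambda$ for $\lambda\ge1$. Since $A_n$ is a
reverse martingale in $t$, Doob's inequality for $\exp(\pm nbA_n)$ gives
\begin{equation}\label{doob}
\PP\Big(\sup_{t\ge b}A_n(t)\ge x\Big)\le\exp(-nb(x-2)),\qquad
\PP\Big(\inf_{t\ge b}A_n(t)\le\tfrac12\Big)\le\exp(-nb/8).
\end{equation}
Let $h$ be a probability density on $(0,1)$, let $\xi=h(U_1)$ and $v\ge2$, and
let $r$ run over the powers of $2$. Truncation at $vr$ and Chebyshev's
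inequality give
\begin{equation}\label{weak}
\sum_r\PP\Big(\sum_{i\le r}h(U_i)>vr\Big)
\le\EE\sum_r\Big(r\,\II_{[\xi>vr]}+\frac{4\xi^2}{rv^2}\II_{[\xi\le vr]}\Big)
\le\frac{10}v .
\end{equation}

\emph{Windows.} Since $\log(k_n\lambda_n)\le C\log n$, the series
$\sum1/(n\lambda_n\log n)$ converges. By monotonicity,
\begin{equation}\label{loglog}
\lambda_n/\log\log n\to\infty .
\end{equation}
For $\varepsilon>0$, the sequence $\max(2,\varepsilon\lambda_n)$ also satisfies
\eqref{reg} and \eqref{series}. So it is enough to show that $R_n\le\lambda_n$
eventually, a.s.

Let $m_1\ge2$ be a power of $2$ with $\lambda_{m_1}\ge32$. Given $m=m_i$, write
$k=k_m$ and $\lambda=\lambda_m$. Define $m'=m_{i+1}$ so that $m'/m$ is the
largest power of $2$ not exceeding $k\sqrt\lambda$. Then
$m'/m\ge(k\lambda)^{1/4}$, and $k_n\lambda_n\le(k\lambda)^3$ for $m\le n<m'$.
These $n$ therefore contribute at least $1/(12\lambda_{m'})$ to \eqref{series}.
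Hence
\begin{equation}\label{sumwin}
\sum_i1/\lambda_{m_i}<\infty .
\end{equation}

\emph{One window.} Put $b=k/m'$, so that $mb\ge\lambda^{-1/2}$. Suppose that
$R_n>\lambda_n$, where $m\le r\le n<2r\le m'$ and $r$ is a power of $2$. By
Lemma \ref{lemrep} there is $t$ with $N_n(t)\ge k$ and $V_n(t)>\lambda A_n(t)$.
By \eqref{convex}, one of three cases occurs.

(a) $t\le b$. Then $m'V_{m'}(t)\ge nV_n(t)>\lambda k/b=\lambda m'$, so
$\sup A_{m'}>\lambda$. This event does not depend on $n$ and has probability
$1/\lambda$.

(b) $A_n(s)>\lambda A_n(t)$ for some $s\in[b,t)$. Then $t>\lambda b$ and
$A_{2r}(s)>\lambda A_r(t)/4$. So either $A_r(t)\le1/2$ or
$A_{2r}(s)>\lambda/8$. By \eqref{doob} the probability is at most
$2\exp(-rb\lambda/8)$. As $mb\lambda\ge\sqrt\lambda$, the sum over
$r=m,2m,\dots$ is at most $C/\lambda$.

(c) $V_n(b)>\lambda A_n(t)$. Then $V_{2r}(b)M_r>\lambda/4$, where
\[
M_r=\sup_{s\le1}\frac{rs}{\max(1,N_r(s))}.
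\]
By \eqref{doob}, $\PP(M_r>x)\le\exp(-x/8)$ for $x\ge2$. Now $V_{2r}(b)$ is
nonincreasing and $M_r$ is nondecreasing in each $U_i$. By Harris' inequality
\cite{harris}, the events $\{V_{2r}(b)>v\}$ and $\{M_r>x\}$ are negatively
correlated. Splitting according to the size of $M_r$, we bound the probability
of (c) by
\[
\PP\Big(V_{2r}(b)>\frac\lambda8\Big)
+\sum_{2\le2^l\le\lambda/16}\exp(-2^l/8)\,
\PP\Big(V_{2r}(b)>\frac\lambda{2^{l+3}}\Big)+\exp(-\lambda/128).
\]
There are at most $C\log m$ values of $r$ in the window. By \eqref{weak} with
$h=h_b$, the sum over them is at most $C/\lambda+C\exp(-\lambda/128)\log m$.

By \eqref{loglog} and \eqref{sumwin}, the three bounds are summable over the
windows. The Borel--Cantelli lemma ends the proof. \hfill$\square$

\section{Optimality of the series condition}\label{sec3}

\begin{theorem}\label{theo2}
Assume \eqref{reg}, and suppose that the series in \eqref{series} diverges.
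Then there is a law on $(0,\infty)$, with a $C^\infty$ density and with
$\EE\exp(sX)<\infty$ for all $s$, such that
\[
\limsup_{n\to\infty}R_n/\lambda_n=\infty\quad a.s.
\]
\end{theorem}

Such a law has finite variance and a locally Lipschitz distribution function.
It therefore meets the hypotheses of \cite{lo} on every compact interval.

\medskip
\noindent\textbf{Proof.}
\emph{The law.} Put $n_0=0$, $p_0=1$, and choose $n_1\ge32k_{n_1}$. Define
recursively
\begin{gather*}
c_i=1+\sum_{1\le l<i}\frac1{L_l},\qquad L_i=c_i\lambda_{n_i},\qquad
t_i=\frac{32k_{n_i}}{n_i},\qquad p_i=\frac1{n_iL_i},\\
\delta_i=\frac{p_i}{t_i}=\frac1{32k_{n_i}L_i},\qquad
n_{i+1}=n_i\big\lceil\delta_i^{-1/(1-\gamma)}\big\rceil .
\end{gather*}
By \eqref{reg}, $t_{i+1}\le t_i(n_i/n_{i+1})^{1-\gamma}\le p_i$. Thus
$p_i<t_i\le p_{i-1}$ and $p_i/p_{i-1}\le\delta_i\le1/64$.

We claim that $\sum1/L_i=\infty$. Otherwise $c_i$ is bounded, so
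$\log(n_{i+1}/n_i)\le C\log(k_{n_i}\lambda_{n_i})$. The indices
$n_i\le n<n_{i+1}$ then contribute at most $C/L_i$ to the series in
\eqref{series}, which would converge. Hence $c_i\to\infty$ and $\delta_i\to0$.

Spread the mass $p_{i-1}-p_i$ over $[i,i+\delta_i]$ by a $C^\infty$ bump, for
each $i\ge1$. Since $p_i/p_{i-1}\to0$, all exponential moments are finite.
Choose $u_i\in[i,i+\delta_i]$ with $\Fb(u_i)=t_i$. Then
\begin{equation}\label{eui}
e(u_i)\le\delta_i+\frac2{t_i}\sum_{l\ge i}p_l\le5\delta_i .
\end{equation}

\emph{The events.} Write $k=k_{n_i}$. Let $E_i$ be the event that, among the
$U_l$ with $n_{i-1}<l\le n_i$, exactly one is below $p_i$, and between $k$ and
$49k$ are below $t_i$. There are at least $n_i/2$ such indices. So the first
requirement has probability at least $(1-1/L_i)/(2L_i)\ge1/(4L_i)$. Given it,
the number of other points below $t_i$ is binomial with mean $\mu\in[10k,32k]$.
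It lies in $[\mu/2,3\mu/2]$ with probability at least $1-4/\mu\ge1/2$. Thus
$\PP(E_i)\ge1/(8L_i)$. The $E_i$ are independent, so a.s.\ infinitely many
occur.

Let $D_i$ be the event that no $U_l$ with $l\le n_{i-1}$ is below $t_i$. It is
independent of $(E_j)_{j\ge i}$, and $\PP(D_i)\ge1-1/L_{i-1}\to1$. Decomposing
according to the last $i\in[I,J]$ for which $E_i$ occurs, we get
\[
\PP\Big(\bigcup_{i=I}^J(D_i\cap E_i)\Big)
\ge\inf_{i\ge I}\PP(D_i)\cdot\PP\Big(\bigcup_{i=I}^JE_i\Big).
\]
Letting $J\to\infty$ and then $I\to\infty$ shows that a.s.\ $D_i\cap E_i$
occurs infinitely often.

On $D_i\cap E_i$ we have $k\le K_{n_i}(u_i)\le49k$, and one observation is at
least $i+1$. So $e_{n_i}(u_i)\ge1/(98k)$. By \eqref{eui},
$R_{n_i}\ge L_i/16=c_i\lambda_{n_i}/16$, and $c_i\to\infty$. \hfill$\square$

\section{Distribution-free bands}\label{sec4}

We now fix the sample size. For $\lambda\ge1$ and $0\le a\le1$, put
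\[
\beta_n(\lambda)=\sup_F\PP\big(e_n(u)>\lambda e(u)\text{ for some }
u\in\mathbb R\big),\qquad B_n(a)=1-\Big(1-\frac an\Big)^n,
\]
where the supremum is over all laws with finite mean.

\begin{theorem}\label{theo3}
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\lambda\ge20$,
\[
B_n(1/\lambda)\le\beta_n(\lambda)\le
\min\Big\{\frac1\lambda,\ B_n(1/\lambda)
+1.2\exp\Big(-\frac{3(\lambda-3)}7\Big)\Big\}.
\]
In particular $\max_n\beta_n(\lambda)=1/\lambda$.
\item[(ii)] If $\lambda\ge4000$, then $\beta_n(\lambda)=B_n(1/\lambda)$ for all
$n$. The same equality holds if $\lambda\ge20$ and $n\le3\lambda/7$.
\item[(iii)] For all large $n$, $\beta_n(3)>1/3$.
\end{enumerate}
\end{theorem}

The lower bounds come from the examples of \textsc{Section} \ref{sec5}. The
upper bounds are proved in the \textsc{Appendix}.

\medskip
\noindent\textbf{Remark 1.} Let $\varepsilon\le0.05$, and let $c$ be the
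largest constant such that $c\,e_n$ is a lower band of level $1-\varepsilon$
for every $F$. By (i) and Example \ref{ex1},
\[
\varepsilon\le c\le n\big(1-(1-\varepsilon)^{1/n}\big)\le-\log(1-\varepsilon).
\]
At the level $95\%$, $c$ lies between $0.05$ and $0.0513$ for every $n$.

\medskip
\noindent\textbf{Remark 2.} The band of \cite[Theorem 3]{lo} has half-width
$E_n/\sqrt n$, where $E_n$ is bounded and does not involve $\varepsilon$. As
printed, it would have coverage tending to $1$. This is incompatible with the
nondegenerate normal limit of $\sqrt n(e_n(u)-e(u))$, so its constants have to
depend on the level. We make no use of that statement.

\section{Examples and applications}\label{sec5}

\subsection{The extremal laws}\label{ex1}
Let $X=\xi+\eta\zeta$, where $\xi$ is Bernoulli with parameter
$p<1/(n\lambda)$, and $\zeta$ is independent of $\xi$ with a smooth density on
$(0,1)$. Then $p\le e(0)\le p+\eta$, while $e_n(0)\ge1/n$ as soon as one
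$\xi_i$ equals $1$. For small $\eta>0$, we thus have $e_n(0)>\lambda e(0)$ with
probability at least $1-(1-p)^n$. Hence $\beta_n(\lambda)\ge B_n(1/\lambda)$
for all $\lambda\ge1$. This is the classical example of \cite{hs,lms}.

The same laws show why only one side can be treated. With probability $(1-p)^n$
we have $e_n(0)/e(0)\le\eta/p$, and both $p$ and $\eta/p$ can be arbitrarily
small. This is the phenomenon of Bahadur and Savage \cite{bs}.

\subsection{Failure of Markov's bound}
We prove Theorem \ref{theo3} (iii). Take $a<1/3$ and $\eta>0$. Let $T$ be
uniform on $(0,n)$, and put
\[
X=\begin{cases}1+\eta&\text{if }T\le2a^2,\\
1&\text{if }2a^2<T\le2a,\\
-\eta T/n&\text{if }T>2a.\end{cases}
\]
Let $N(t)$ count the sample points $T_i\le t$. In each of the following
disjoint cases, $\sup e_n/e>3$ when $\eta$ is small enough.
\begin{itemize}
\item $N(2a)\ge2$. At $u=-\eta$ the ratio tends to $N(2a)/(2a)\ge1/a$ as
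$\eta\to0$.
\item $N(2a)=N(2a^2)=1$. The ratio tends to $1/a$ as $u\uparrow1$.
\item $N(2a)=1$, $N(2a^2)=0$, and $N(t)\le t/2$ for some $t\in(2a,n]$. At
$u=-\eta t/n$ the ratio tends to $t/(2aN(t-))\ge1/a$ as $\eta\to0$.
\end{itemize}
By Fatou's lemma, $\beta_n(3)$ is at least the total probability of these
cases.

As $n\to\infty$, $N$ converges in total variation on bounded intervals to a
standard Poisson process $\Pi$. Let $\theta$ be the positive root of
$\theta=1-\exp(-2\theta)$; one has $\theta<0.8$. The process $t-2\Pi(t)$ has no
upward jumps and tends to $-\infty$, and $\exp(\theta(t-2\Pi(t)))$ is a
martingale. So this process reaches a level $x>0$ with probability
$\exp(-\theta x)$. The third case corresponds to $x=2-2a$. Therefore
\[
\liminf_n\beta_n(3)\ge
1-\exp(-2a)\Big[1+2a(1-a)\big(1-\exp(-1.6(1-a))\big)\Big].
\]
As $a\uparrow1/3$, the right side tends to $0.3369\ldots>1/3$.
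\hfill$\square$

\subsection{Graphical test}
Let $e_0$ be a reference curve, fixed in advance, and let $\varepsilon\le0.05$.
Reject the hypothesis ``$e\le e_0$ everywhere'' if the plot of $e_n$ rises
anywhere above $e_0/\varepsilon$. By \eqref{band} this test has level
$\varepsilon$ for every $n$. No variance is needed, which matters for the
models of \cite{lo}. The generalized hyperbolic law fitted there to the AXP
opening values has index $-1.278$ and equal shape and skewness parameters. Its
density decays like $x^{-2.278}$, so its mean is finite and its variance is
infinite. The test detects only gross departures, but by Remark 1 a
substantially tighter band of this form requires assumptions on $F$.

\section{Conclusion}

We have found the exact almost sure growth of $\sup e_n/e$ over all laws with
finite mean, for sequences satisfying \eqref{reg}. At levels of $95\%$ or more
we have also found the best band $e\ge c\,e_n$ with $c$ independent of $n$ and
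$F$. Two numerical questions remain open. The point beyond which
$\beta_n(\lambda)\le1/\lambda$ holds for all $n$ is only located between $3$
and $20$. For $20\le\lambda<4000$ and $n>3\lambda/7$, we know
$\beta_n(\lambda)$ only up to the exponential term in Theorem \ref{theo3} (i).

\section{Appendix}

\subsection{A moment inequality}
For $0<c\le1$ put $\Phi_c(y)=y-cy(1-y)$ if $0\le y\le1$, and $\Phi_c(y)=1$ if
$y>1$.

\begin{lemma}\label{lemmom}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and nonnegative, with $n\EE Y_1\le a\le1$. Put
$W=\sum Y_i(1-Y_i)_+$. Then
\[
\EE\,\Phi_c\Big(\sum Y_i\Big)\le B_n(a)-\big(c-(1+2c)a\big)\EE W .
\]
\end{lemma}

\noindent\textbf{Proof.}
Replacing $Y_i$ by $\min(Y_i,1)$, we may assume $Y_i\le1$. Put $S=\sum Y_i$,
$P=\prod(1-Y_i)$, $Q=\sum_{i<j}Y_iY_j$ and
\[
R=\sum_iY_i(1-Y_i)(S-Y_i)=\sum_{i<j}Y_iY_j(2-Y_i-Y_j).
\]
By independence $\EE R\le a\EE W$ and $1-\EE P\le B_n(a)$. So it suffices to
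prove
\begin{equation}\label{pointwise}
\Phi_c(S)\le1-P-cW+(1+2c)R .
\end{equation}
If $S\le1$, then $\Phi_c(S)=S-cW+2cQ$, $P\le1-S+Q$ and $Q\le R$. This gives
\eqref{pointwise}.

If $S>1$, it is enough to show that $P\le R$ and $W\le2R$. When $P>0$, the
ratio
\[
\frac RP=\sum_{i\ne j}\frac{Y_iY_j}{\prod_{l\ne i}(1-Y_l)}
\]
is nondecreasing in every variable. It is at least $1$ when $S=1$, by the
previous case. So $P\le R$. Next,
\[
2R-W=\sum_iY_i(1-Y_i)\big(2(S-Y_i)-1\big).
\]
Let $Y_1$ be the largest variable and $r=S-Y_1$. If $r\ge1/2$, all the terms
are nonnegative. Otherwise $0\le1-Y_1<r<1/2$, and for $i\ne1$ we have
$Y_i\le r$ and $S-Y_i>1-r$. Hence
$2R-W\ge(1-2r)\,[r(1-r)-Y_1(1-Y_1)]\ge0$. \hfill$\square$

\subsection{Crossing bounds}
From now on $n$ and $F$ are fixed, $\lambda\ge20$ and $a=1/\lambda$. We
multiply the time scale by $n$. The points $T_i=nU_i$ are uniform on $(0,n)$,
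$N(t)$ is their counting function, $(\mathcal F_t)$ is the filtration of $N$,
and $A(t)=N(t)/t$. We carry $\nu$ and $\mathcal T$ to this scale and define the
densities $h_t$ by the same formula as before. Put
\[
Y(t)=a\sum_{i\le n}h_t(T_i).
\]
For admissible $t$ this is the $\nu$-average of $aA$ over $(0,t)$. It is also a
sum of $n$ i.i.d.\ nonnegative variables with mean $a/n$.

A \emph{crossing} is a time $t\in\mathcal T$ with $Y(t)>A(t)$. Let $E$ be the
event that there is a crossing, and $E_b$ the event that there is one in
$(0,b]$. By Lemma \ref{lemrep} it suffices to bound $\PP(E)$.

The first lemma concerns straight lines. Martingales of this form are used by
Reeve \cite{reeve} for the Dvoretzky--Kiefer--Wolfowitz inequality. For $0<y<1$
define $q=q(y)\in(0,1)$ by $y=(1-q)/\log(1/q)$. The logarithmic mean lies
between the geometric and arithmetic means, so
\begin{equation}\label{q}
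2y-1\le q\le y^2 .
\end{equation}

\begin{lemma}\label{lemline}
For $0\le d<1$, the process
\[
H_t=q^{N(t)-d}\Big(1+\frac{(1-q)t}{n-t}\Big)^{n-N(t)},\qquad0\le t<n,
\]
is a martingale, and $H_t\ge1$ whenever $N(t)\le d+yt(1-d/n)$. In particular,
for $s<n$,
\begin{equation}\label{line}
\PP\Big(\inf_{s\le t\le n}A(t)\le y\,\Big|\,\mathcal F_s\Big)
\le q^{N(s)}\exp\Big((1-q)s\,\frac{n-N(s)}{n-s}\Big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
With $z=1/q-1$ we have
\[
H_t=q^{n-d}\prod_{i\le n}\Big(1+\frac{nz\,\II_{[T_i>t]}}{n-t}\Big),
\]
a product of independent martingales. The function
\[
\varphi(\ell)=\frac1{\log(1+z/\ell)}=\frac1z\int_0^1\ell^r(\ell+z)^{1-r}dr
\]
is concave, and $\varphi'(1)=y\varphi(1)$. So
$\varphi(1-x)\le(1-yx)\varphi(1)$, that is,
\[
(1-yx)\log\Big(1+\frac z{1-x}\Big)\ge\log\frac1q\qquad(0\le x<1).
\]
The condition on $N(t)$ means $n-N(t)\ge(n-d)(1-yt/n)$. Taking $x=t/n$ gives
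$H_t\ge1$. For \eqref{line}, note that $A(n)=1$, apply the maximal inequality
for nonnegative martingales with $d=0$ and a slope $y'>y$, and let
$y'\downarrow y$. \hfill$\square$

\begin{lemma}\label{lemG}
For $\lambda\ge20$ and $r>0$, let $G(r,\lambda)$ be the event that
$A(s)>\lambda A(t)$ for some $r\le s\le t\le n$. It is empty if
$r\ge n/\lambda$, and in all cases
\[
\PP(G(r,\lambda))\le1.2\exp(-(\lambda-3)r).
\]
\end{lemma}

\noindent\textbf{Proof.}
The inequality $A(s)>\lambda A(t)$ forces $N(s)\ge1$ and $s<at\le an$. Since
$A$ decreases between sample points, we may assume that $s=r$ or that $s$ is a
sample point in $(r,an)$.

Fix $s<an$ and suppose $N(s)=j\ge1$. Put $y=aj/s$ and $\kappa=1/(1-a)$. If
$y<1$, then $q^j=\exp(-(1-q)\lambda s)$ and $1-q\ge1-y$. By \eqref{line}, the
conditional probability that a suitable $t$ exists is at most
\[
\exp\big(-(1-y)(\lambda-\kappa)s\big)\le\exp\big(j-(\lambda-\kappa)s\big).
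\]
The last bound is trivially true if $y\ge1$. Write $\mathrm e=\exp(1)$. Then
$\EE\exp N(s)\le\exp((\mathrm e-1)s)$, and conditioning on $T_i=s$ multiplies
this bound by $\mathrm e$. With
$\mu=\lambda-\kappa-\mathrm e+1\ge\lambda-3\ge17$, we obtain
\[
\PP(G(r,\lambda))\le\exp(-\mu r)+\mathrm e\int_r^\infty\exp(-\mu s)\,ds
\le1.2\exp(-\mu r).
\]
\hfill$\square$

The last lemma bounds early crossings in terms of $Y(b)$. Part (a) adapts the
demimartingale argument of Newman and Wright \cite{nw}.

\begin{lemma}\label{lemearly}
Let $b<1$ be admissible and $Y=Y(b)$. Let $J$ be an interval $[0,\theta)$ or
$[0,\theta]$. Conditionally on $N(b)=k\ge1$:
\begin{enumerate}
\item[(a)] $\PP(E_b,\ Y\in J)\le b\,\EE[Y;\ Y\in J]$;
\item[(b)] if $k=1$ and $J\subset[0,1)$, then
$\PP(E_b,\ Y\in J)\le a\,\PP\big(Y\in J,\ Y\ge a(1-b)/b\big)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The $k$ points in $(0,b)$ may be taken i.i.d.\ uniform.

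(a) If $f$ is bounded and nondecreasing, so is $s\mapsto s^{-1}\int_0^sf$.
Hence its $\nu$-average over $(0,t)$, which is $\int h_tf$, is nondecreasing in
$t$. It follows that $\EE[Y(s);D]\le\EE[Y(t);D]$ for admissible $s<t\le b$,
whenever $\II_D$ is nondecreasing in each of the $k$ points.

Take admissible times $b=t_0>\dots>t_m$. Put $D_{-1}=\{Y\in J\}$ and
$D_j=D_{j-1}\cap\{Y(t_j)\le1/b\}$. These events have the required monotonicity,
because each $h_t$ is nonincreasing. Thus
\[
\EE[Y(t_j);D_{j-1}]\ge b^{-1}\PP(D_{j-1}\setminus D_j)+\EE[Y(t_{j+1});D_j],
\]
where the last term is omitted for $j=m$. Summing gives
$\PP(D_{-1}\setminus D_m)\le b\,\EE[Y;Y\in J]$. A crossing at $t\le b$ forces
$N(t)\ge1$, hence $Y(t)>1/b$. It remains to let the $t_j$ exhaust
$\mathcal T\cap(0,b]$.

(b) If the single point is at $x$, then $Y=ah_b(x)$. The set
$\{x\in(0,b):ah_b(x)\in J\}$, if not empty, is an interval with endpoints $x_0$
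and $b$. Suppose that $x$ is in this interval and produces a crossing at
$t\le b$, so that $ah_t(x)>1/t$. Since $xh_t(x)\le1$, we have $x<at$.

Put $\rho=\nu(0,t)/\nu(0,b)$. Then $1>ah_b(x)\ge\rho\,ah_t(x)>\rho/t$, so
$\rho<b$. On $(0,t)$ we therefore have $h_b\ge(1-\rho)/b\ge(1-b)/b$. Thus the
set $I=\{ah_b\in J,\ h_b\ge(1-b)/b\}$ contains $(x_0,t)$, and
\[
0\le x-x_0\le a(t-x_0)\le a|I| .
\]
All such $x$ lie in an interval of length $a|I|$, which is the claim.
\hfill$\square$

\subsection{Proof of the upper bounds in Theorem \ref{theo3}}

\subsubsection{The case $\lambda\ge20$}
Take $b=3/7$. Put $Y=Y(b)$ and $\Theta=\inf_{b\le t\le n}A(t)\le1$. By
\eqref{convex}, a crossing at $t>b$ implies either $G(b,\lambda)$ or
$Y>A(t)\ge\Theta$. If $\nu(0,b)=0$ or $N(b)=0$, no crossing occurs outside
$G(b,\lambda)$. So assume that $b$ is admissible, and condition on
$N(b)=k\ge1$.

The variable $\Theta$ is then independent of the points in $(0,b)$. We apply
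Lemma \ref{lemearly} with $J=[0,\Theta)$. Writing
$\psi=\PP(\Theta\le Y\,|\,\mathcal F_b)$, we get
\[
\PP\big(E\setminus G(b,\lambda)\,\big|\,N(b)=k\big)
\le\EE\big[\psi+g_k(Y)(1-\psi)\,\big|\,N(b)=k\big],
\]
where $g_1(y)=a\II_{[y\ge4a/3]}$, and $g_k(y)=3y/7$ for $k\ge2$. We claim that
the integrand is at most $\Phi_{1/18}(Y)$. This is clear if $Y=0$ or $Y\ge1$.
For $Y=y\in(0,1)$ it amounts to
\begin{equation}\label{claim}
(1-\psi)(1-g_k(y))\ge(1-y)(1+y/18).
\end{equation}
By \eqref{line}, $\psi\le q^k\exp(b(1-q))$.

If $k\ge2$, then $\psi\le q\le y^2$, and \eqref{claim} follows from
$(1+y)(1-3y/7)\ge1+y/7$.

If $k=1$, then $\psi\le q/(1-b(1-q))$, so
\[
1-\psi\ge\frac{4(1-q)}{4+3q}\ge\frac{4(1-y^2)}{4+3y^2}.
\]
Hence \eqref{claim} holds as soon as
\[
\tfrac{65}{18}\,y-3y^2-4(1+y)g_1(y)\ge0 .
\]
This is obvious for $y<4a/3$. On $[4a/3,1]$ the left side is concave. Its
values at the endpoints are $a(22/27-32a/3)$ and $11/18-8a$, both positive for
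$a\le1/20$. The claim is proved.

For $c=1/18$ we have $(1+2c)a\le c$. Lemma \ref{lemmom} now gives
\begin{equation}\label{main}
\PP(E)\le B_n(a)+\PP(G(3/7,\lambda)).
\end{equation}
If $n\le3\lambda/7$, the last term vanishes and $\PP(E)\le B_n(a)\le a$.
Otherwise $n\ge9$, and
\[
B_n(a)\le a-\frac{n-1}{2n}a^2+\frac{a^3}6\le a-0.4\,a^2 .
\]
By Lemma \ref{lemG}, the last term of \eqref{main} is at most
$1.2\exp(-3(\lambda-3)/7)$. Its product with $\lambda^2$ is decreasing for
$\lambda\ge20$ and is below $0.33$ at $\lambda=20$. So $\PP(E)\le a$. This
proves (i) and the second assertion of (ii).

\subsubsection{The case $\lambda\ge4000$}
The error term in \eqref{main} comes from the mass of $\nu$ beyond $b$. That
mass also lowers the weight of $Y(b)$ in \eqref{convex}. We show that the
second effect outweighs the first.

Take now $b=d=1/20$, and define $Y$ and $\Theta$ with this $b$. By the previous
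case we may assume $an>b$. We may also assume that $b$ is admissible, since
otherwise $\PP(E)\le\PP(G(b,\lambda))\le a/2\le B_n(a)$. Put
\[
w(t)=\frac{\nu[b,t)}{\nu(0,t)},\qquad
\omega=\sup_{b\le t\le an}\min\Big(w(t),\frac dt\Big)\in[0,1],\qquad
Z=\Big(1-\frac\omega5\Big)Y .
\]
The function $w$ is nondecreasing. We have $Z=\sum Z_i$ with
$Z_i=(1-\omega/5)ah_b(T_i)$, and we put $W=\sum Z_i(1-Z_i)_+$.

\medskip
\emph{Step 1: an exceptional event.} If $\omega=0$, let $t_0=an$ and
$G=\emptyset$. Otherwise let
\[
t_0=\max\Big(b,\min\Big(an,\frac d{2\omega}\Big)\Big),\qquad
G=G(t_0,\lambda)\cup G\Big(b,\frac\lambda{2\omega}\Big).
\]
In both cases $w(t_0)\le\omega$. If $\omega>0$, then either $G(t_0,\lambda)$ is
empty or $t_0\ge d/(2\omega)$. Lemma \ref{lemG} then gives
$\PP(G)\le3\exp(-\lambda/(50\omega))$. As $30x\exp(-x/50)\le1$ for $x\ge4000$,
we have in all cases
\begin{equation}\label{PG}
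\PP(G)\le a\omega/10 .
\end{equation}
Outside $G$, if $t>b$ is a crossing, two applications of \eqref{convex} give
\[
A(t)<Y(\min(t,t_0))\le Y+\omega a\sup_{b\le s\le t}A(s)\le Y+A(t)/2 .
\]
So $\Theta<2Y$. Consequently $E\subset G\cup E_b\cup L$, where
\[
L=\{Z\ge1\}\cup\{\Theta<2Y\text{ and there is a crossing after }b\}.
\]
Given $N(b)$ and the points beyond $b$, the complement of $L$ has the form
$\{Y\in J\}$ with $J$ as in Lemma \ref{lemearly}, again by \eqref{convex}.
Writing $\psi=\PP(L\,|\,\mathcal F_b)$, part (a) of that lemma gives
\begin{equation}\label{EL}
\PP(E_b\cup L)\le\EE[\psi+bY(1-\psi)].
\end{equation}

\emph{Step 2: the integrand.} Let $\sigma$ be the first time in $[b,n]$ at
which $A\ge\lambda/64$, with $\sigma=\infty$ if there is none. Put
$\Gamma=N(\sigma)\II_{[\sigma<\infty]}$. We show that
\begin{equation}\label{integrand}
\psi+bY(1-\psi)\le\Phi_{1/4}(Z)+80\,W\,\EE[\Gamma\,|\,\mathcal F_b].
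\end{equation}
This is clear if $Y=0$ or $Z\ge1$. In the other cases $N(b)\ge1$ and
$Y\le5Z/4<5/4$.

If $Y<1/32$, use \eqref{line} with $y=2Y$, together with \eqref{q} and
$\exp(1-q)\le1/q$. This gives $\psi\le q^{1-b}\le(2Y)^{3/2}\le Y/2$. The left
side of \eqref{integrand} is then at most $0.55\,Y\le3Z/4\le\Phi_{1/4}(Z)$.

Now let $Y\ge1/32$ and $Z<1$. Choose $t_1\in[b,an]$ with $w(t_1)\ge\omega/2$
and $\omega t_1\le2d$. On $[b,\sigma)$ we have $aA\le1/64\le Y/2$. So at a
crossing $t\in(b,\sigma]$,
\[
N(t)<tY\Big(1-\frac{w(t)}2\Big)\le Y\Big(t-\frac\omega4(t-t_1)\Big)
\le d+Zt\Big(1-\frac dn\Big).
\]
The last inequality compares two affine functions of $t$. It holds at $t=0$
because $Y\omega t_1/4\le d$. It holds at $t=n$ because
$Yn(1-\omega(1-a)/4)\le Zn\le d+Z(n-d)$.

Let $H$ be the martingale of Lemma \ref{lemline} with $y=Z$, which is
$\mathcal F_b$-measurable. We have shown that, on $L$, either $\sigma<\infty$
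or $H_t\ge1$ for some $t\in(b,n)$. By \eqref{q},
\[
H_b\le q^{1-d-b}\le Z^{3/2},\qquad
H_\sigma\ge q^{N(\sigma)}\ge1-2(1-Z)N(\sigma)\quad\text{if }\sigma<\infty .
\]
Stopping $H$ at $\sigma$ or when it first reaches $[1,\infty)$ from time $b$
on, whichever comes first, gives
\[
\psi\le Z^{3/2}+2(1-Z)\,\EE[\Gamma\,|\,\mathcal F_b].
\]
Finally,
\[
Z^{3/2}\le Z-\tfrac12Z(1-Z),\qquad bY(1-Z^{3/2})\le\tfrac3{32}Z(1-Z),
\]
and $Z\ge1/40$ yields $2(1-Z)\le80Z(1-Z)\le80W$. This proves
\eqref{integrand}.

\medskip
\emph{Step 3: integration.} The variable $Z_i$ vanishes unless $T_i<b$, and in
that case $\Gamma$ does not depend on the position of $T_i$. Hence
$\EE[W\Gamma]=\EE W\cdot\EE[\Gamma\,|\,T_1<b]$. If $\Gamma=j\ge1$, then
$j\ge\lambda b/64>3$ and $\sigma\le64aj$. So at least $j-1$ of the points
$T_2,\dots,T_n$ lie in $(0,64aj]$. Since $64a\le0.016$ and
$j^{j-1}/(j-1)!\le\exp(j)$,
\[
\EE[\Gamma\,|\,T_1<b]\le\sum_{j\ge4}j\,\frac{(64aj)^{j-1}}{(j-1)!}
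\le\sum_{j\ge4}j\exp(j)\,(0.016)^{j-1}<10^{-3}.
\]
Combine \eqref{EL}, \eqref{integrand} and Lemma \ref{lemmom} with $c=1/4$. As
$1/4-3a/2>0.08$, the total coefficient of $\EE W$ is negative. With \eqref{PG}
we arrive at
\[
\PP(E)\le B_n\big((1-\omega/5)a\big)+a\omega/10\le B_n(a),
\]
because $B_n'\ge1/2$ on $[0,a]$. This completes the proof of
Theorem \ref{theo3}. \hfill$\square$

\end{document}
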